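# Limits of Kernel Design for Matrix Completion with Bregman Proximal Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukkamala and Ochs showed that a quartic kernel lets the Bregman Proximal Gradient method (BPG) update both factors of a matrix factorization at once. They suggested that its slow progress with constant step-sizes may be due to a suboptimal kernel. We bound what any kernel can achieve.

Our first example is a rank-one completion problem with $2n$ observed entries, each equal to 1 or 2. From the all-ones start, alternating least squares reaches a fixed accuracy in $O(n^2\log n)$ iterations. BPG with step-sizes at most $1/L$, where $L$ is a global relative smoothness constant, needs $2^{\Omega(n)}$ iterations for every kernel, even one built from the solution. A logarithmic kernel with backtracking makes this example polynomial.

From rank two on, we give a family of problems, with one block of a factor held fixed, on which no single smooth kernel is well conditioned. Up to polynomial factors, the best worst-case relative condition number is $4^n$, against $16^n$ for the quartic kernel. This yields exponential lower bounds for backtracking with non-increasing step-sizes and inertial parameters in $[0,1]$.

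## 1 Introduction

In matrix completion, the entries of $A\in\mathbb R^{M\times N}$ are observed on an index set $\Omega$. One fits factors $U\in\mathbb R^{M\times K}$ and $Z\in\mathbb R^{K\times N}$ by solving

$$\min_{x=(U,Z)}\ \Psi(x):=g(x)+f(x),\qquad g(x):=\tfrac12\|P_\Omega(A-UZ)\|_F^2. \tag{1.1}$$

Here $P_\Omega$ erases the unobserved entries and $f$ is a regularizer. Ordinary matrix factorization is the fully observed case. The classical method is alternating least squares (ALS), which minimizes exactly over $U$ and then over $Z$.

Mukkamala and Ochs [15] gave a non-alternating approach. They proved that $g$ is smooth relative to the kernel

$$h_a(x)=\tfrac{c_1}{4}\|x\|^4+\tfrac{c_2}{2}\|x\|^2,\qquad \|x\|^2=\|U\|_F^2+\|Z\|_F^2, \tag{1.2}$$

with $c_1=3$ and $c_2=\|P_\Omega A\|_F$. This makes BPG [5] and its inertial backtracking variant CoCaIn BPG [17] applicable. Constant-step BPG was the slowest method in their experiments, and they name the choice of kernel as a possible cause [15, Appendix A].

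This leads to our question: *how fast can these algorithms become when the kernel is chosen as well as possible?* For convex $g$ there is no obstruction, since the kernel $h=g$ solves the problem in one step. A lower bound over all kernels must therefore use the non-convex coupling of the factors.

**Contributions.**

- We prove a speed limit for BPG. For every kernel, $k$ steps of size at most $1/L$ give $\|P_\Omega((U^k-U^0)(Z^k-Z^0))\|_F=O(k\sqrt{\Psi(x^0)})$. This holds for all data, masks and ranks, with L2, L1, nuclear norm or no regularization (Theorem 2.1).
- For these step-sizes, we separate ALS from BPG exponentially on an explicit rank-one problem. The kernel may depend on the data, the solution and the start (Theorem 2.2). The best kernel needs $2^{\Theta(n)}$ iterations, whereas backtracking with a suitable kernel needs polynomially many (Theorem 2.3).
- For $K\ge2$, on a family with one block held fixed, we determine the best worst-case relative condition number of a single $C^2$ kernel. Up to polynomial factors, it is the square root of that of (1.2) (Theorem 2.4). Hence CoCaIn BPG with such a kernel and inertia in $[0,1]$ needs exponentially many iterations on some member of the family (Theorem 2.5).

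**Simple Illustration of the Obstruction.** Observe $A_{jj}=2$ and $A_{j+1,j}=1$ in an $(n+1)\times n$ matrix. For $n=3$, the data and their rank-one completion are

$$\begin{pmatrix}2&?&?\\1&2&?\\?&1&2\\?&?&1\end{pmatrix},\qquad \begin{pmatrix}2&4&8\\1&2&4\\ \frac12&1&2\\ \frac14&\frac12&1\end{pmatrix}. \tag{1.3}$$

From the all-ones start, some pair of coupled variables must move from $(1,1)$ to about $(\rho,1/\rho)$, with $\rho$ exponentially large. The loss of this pair is small at both points, but of order $\rho^2$ at their midpoint. ALS follows the hyperbola and avoids the midpoint. A kernel, however, must dominate the curvature of $g$ on the whole chord, so the slope of $Lh$ along the chord must change by order $\rho^2$. For a suitable chord, one BPG step changes this slope by only $O(\rho\sqrt n)$.

### 1.1 Related Work

**Kernel design** builds on relative smoothness [3, 14, 5]. Besides (1.2), there are polynomial kernels [12] and the Gram kernel of Dragomir, d'Aspremont and Bolte [7]. The closest work is the recent paper of Mukkamala and Ochs [16]. They observe that a fixed kernel can force short steps because it must dominate the curvature everywhere. They propose kernels that vary with the iterate and compare them numerically with particular fixed kernels. We prove that such a loss can be exponential for all fixed kernels at once.

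**Lower bounds for Bregman methods** usually fix the kernel or choose it adversarially. The $\Omega(1/k)$ bound of [8] constructs a bad kernel together with the objective, and that of [1] concerns the entropy. The hardness results of [6] come from the behavior of kernels near the boundary of their domain. In potential games, [2] proves an exponential bound for follow-the-regularized-leader with any permutation-invariant regularizer. Theorem 2.2 assumes no invariance, and its kernel is chosen after the instance. We know of no earlier bound of this kind for matrix factorization or completion.

**Rank-one ALS** was analyzed as an averaging process by Gamarnik and Misra [9] and by Liu and Olshevsky [13]. Their bounds depend on the range of the factor entries, which is exponential in (1.3). We use a related invariance argument for the observed products.

**Two earlier ideas** underlie the proofs. Relative smoothness writes $g$ as a difference of convex functions, and controlling its variation by a convex function is classical [11]. Mirror descent can only realize metrics that are Hessians, a restriction emphasized in [10]. Theorem 2.4 measures the cost of this restriction.

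## 2 Matrix Completion Problem Setting and Lower Bounds

**Notation.** Norms are Euclidean or Frobenius. We write $H[d]=\langle d,Hd\rangle$ and $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$, and define $D_g$ in the same way. Put

$$Q(x)=P_\Omega(UZ),\qquad R(x)=Q(x)-P_\Omega A.$$

We have $\nabla^2g(x)[d]=\|Q'(x)d\|^2+2\langle R(x),Q(d)\rangle$, with $\|Q'(x)d\|\le\|x\|\|d\|$ and $\|Q(d)\|\le\frac12\|d\|^2$. Hence

$$|\nabla^2g(x)[d]|\le\big(\tfrac32\|x\|^2+\|P_\Omega A\|\big)\|d\|^2. \tag{2.1}$$

**Definition 2.1.** A *kernel* is a convex $C^1$ function $h$ on a nonempty open convex set $C$. For $L>0$, it is *$L$-admissible* if $Lh-g$ is convex on $C$.

The $L$-smad property used in [5, 15] also requires $Lh+g$ to be convex, so it implies $L$-admissibility.

> **BPG.** A *run* with step-sizes $\tau_k>0$ is a sequence in $C$ with
> $$x^{k+1}\in\operatorname*{argmin}_{x\in C}\Big\{f(x)+\langle\nabla g(x^k),x\rangle+\tfrac1{\tau_k}D_h(x,x^k)\Big\}.$$

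We count iterations only, so the subproblem may be arbitrarily expensive.

**Assumption A.** $f(x)=\frac{\lambda_0}{2}\|x\|^2+\nu(x)$, where $\lambda_0\ge0$ and $\nu$ is a seminorm, possibly zero.

### 2.1 A Speed Limit for Every Kernel

**Theorem 2.1 (Speed limit).** *Let Assumption A hold and let $h$ be $L$-admissible. Let $x^0,\dots,x^k$ be a run of BPG with $\Psi(x^j)\le\Psi(x^0)$ for all $j\le k$, and set $S=L\sum_{j<k}\tau_j$. Then, for all $l,m\le k$,*

$$\big\|P_\Omega\big((U^m-U^l)(Z^m-Z^l)\big)\big\|\le12\,(S+2)\sqrt{2\Psi(x^0)}.$$

*If all $\tau_j\le1/L$, the condition on $\Psi$ holds automatically and $S\le k$.*

The proof is in Appendix C.

### 2.2 An Exponential Separation in Rank One

Consider (1.3) with $K=1$ and $f=0$. List the variables as $(x_0,\dots,x_{2n})=(U_1,Z_1,U_2,\dots,Z_n,U_{n+1})$. Then

$$g(x)=\frac12\sum_{i=1}^{2n}(x_{i-1}x_i-a_i)^2,\qquad (a_i)=(2,1,\dots,2,1). \tag{2.2}$$

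The minimum is $0$, and $g(\mathbf 1)=n/2$.

**Theorem 2.2 (Separation).** *For problem (2.2), the following hold.*

*(i) ALS started at $\mathbf 1$ satisfies $g(x^k)\le\frac n2\big(1-\frac1{24n^2}\big)^k$.*

*(ii) Let $h$ be any $L$-admissible kernel. Consider a run of BPG with all $\tau_j\le1/L$, whose start satisfies $0<\beta\le|x_i^0|\le1$ for all $i$. If $g(x^k)\le1/8$, then*

$$k+2\ge\frac{\beta}{100\sqrt n}\,2^{\,n/2-\sqrt n}.$$

### 2.3 Backtracking Removes the Obstruction in This Example

Backtracking replaces the global condition $\tau_k\le1/L$ by the test

$$\tau_kD_g(x^{k+1},y^k)\le D_h(x^{k+1},y^k), \tag{2.3}$$

where $y^k$ is the point of linearization. For BPG, $y^k=x^k$.

We extend Burg's entropy, a standard kernel [3], to the whole space. Let $B=2^{3n+1}$, and define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\min\{B^2,t^{-2}\}$. Set

$$h_B(x)=\sum_j\psi(x_j)+\max\{0,\|x\|^2-B^2\}^3.$$

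**Theorem 2.3 (Upper bounds in rank one).** *The kernel $h_B$ is $C^2$ and strongly convex, and (2.2) is $L$-smad with respect to it for $L=28B^4$. For any constant step-size $\tau\le1/50$, BPG started at $\mathbf 1$ passes (2.3) at every step and satisfies*

$$g(x^k)\le\frac n2\Big(1-\frac{\tau}{5n^2}\Big)^k.$$

With $\tau=1/L$, accuracy $1/8$ is reached in $2^{O(n)}$ iterations. Thus the best admissible kernel needs $2^{\Theta(n)}$ iterations. With the trial step $\tau=1/50$, which backtracking never rejects, $O(n^2\log n)$ iterations suffice. Theorems 2.2 and 2.3 are proved in Appendix D.

### 2.4 The Best Kernel in Rank at Least Two

Let $X_0,\dots,X_{2n}$ be $K\times K$ matrices. Stack the even ones to form $U$ and the odd ones to form $Z^T$. Observing the block bidiagonal part of $UZ$ gives

$$g(x)=\frac12\sum_{i=1}^{2n}\|X_{i-1}X_i^T-A_i\|^2,\qquad f=0. \tag{2.4}$$

We fix $X_0=I$, which makes the factorization unique. The variable is then $x=(X_1,\dots,X_{2n})$.

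Let $\mathcal A$ be the family of data $A_i=a_iO_i$, where the $O_i$ are orthogonal and $(a_i)$ is either $(2,1,\dots,2,1)$ or $(1,2,\dots,1,2)$. Each $A\in\mathcal A$ has exactly one point $x^*$ with $g(x^*)=0$.

Let $\mathcal H$ be the class of $C^2$ kernels on the whole space with positive definite Hessian. Admissibility is not required.

**Definition 2.2.** The *relative condition number* $\kappa(h,A)$ is the ratio of the largest to the smallest eigenvalue of $\nabla^2h(x^*)^{-1}\nabla^2g(x^*)$.

One kernel now has to serve the whole family. All members share the mask and the singular values of $P_\Omega A$ (see Appendix E). The kernel may therefore depend on these, as (1.2) does.

**Theorem 2.4 (Square-root law).** *Let $K\ge2$.*

*(i) For every $h\in\mathcal H$ there is $A\in\mathcal A$ with $\kappa(h,A)\ge4^n/(192n^3)$.*

*(ii) There is a strongly convex $h\in\mathcal H$ such that, for every $A\in\mathcal A$, the function $g$ is $L$-smad with respect to $h$ for some $L$, and $\kappa(h,A)\le200n^3\,4^n$.*

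*(iii) Let $h=h_a+\frac{c_3}{4}\|U^TU+ZZ^T\|^2$ with any $c_1,c_2>0$ and $c_3\ge0$. Then, for every $A\in\mathcal A$,*

$$16^n/(576n^2)\le\kappa(h,A)\le144n^2\,16^n.$$

Part (iii) covers the kernel of [15], with or without the Gram term of [7]. The condition $K\ge2$ is necessary in (i). For $K=1$, the kernel $h_B$ gives $\kappa\le48n^2$ on the whole family.

### 2.5 Backtracking and Inertia

> **Inertial BPG with backtracking.** Fix $\bar\tau>0$ and $\gamma\in[0,1]$, and set $x^{-1}=x^0$. A *run* satisfies
> $$y^k=x^k+\gamma_k(x^k-x^{k-1}),\qquad\nabla h(x^{k+1})=\nabla h(y^k)-\tau_k\nabla g(y^k),$$
> where $\gamma_k\in[0,\gamma]$, $\bar\tau\ge\tau_0\ge\tau_1\ge\dots>0$, and (2.3) holds.

The parameters may be chosen adaptively. CoCaIn BPG enforces both (2.3) and non-increasing step-sizes, so it is covered whenever its inertial parameters lie in $[0,\gamma]$.

**Theorem 2.5 (Local separation).** *Let $h\in\mathcal H$ and $A\in\mathcal A$.*

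*(i) From every start sufficiently close to $x^*$, ALS satisfies $g(x^k)\le\big(1-\frac1{24n^2}\big)^kg(x^0)$.*

*(ii) For all $\bar\tau$ and $\gamma$, there are starts $x^0\ne x^*$ arbitrarily close to $x^*$ such that every run satisfies $g(x^k)\ge g(x^0)/10$ as long as*

$$k\,\min\{k,(1-\gamma)^{-1}\}\le\kappa(h,A)/6.$$

*Here $(1-\gamma)^{-1}=\infty$ for $\gamma=1$. If $K\ge2$, the right-hand side is at least $4^n/(1152n^3)$ for some $A\in\mathcal A$.*

Theorems 2.4 and 2.5 are proved in Appendix E.

## 3 Comparison of the Algorithms

All figures in this section follow from the theorems. We report no numerical experiments.

**Rank One.** The table gives the iterations needed to reach $g\le1/8$ from $\mathbf 1$ in (2.2).

| Method | Iterations |
|---|---|
| ALS | $O(n^2\log n)$ |
| BPG with $\tau_k\le1/L$, best kernel | $2^{\Theta(n)}$ |
| BPG with backtracking, kernel $h_B$ | $O(n^2\log n)$ |

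**Rank at Least Two.** The table gives the iterations needed to reduce $g$ by more than a factor of ten near $x^*$, in the worst case over $\mathcal A$ and the start.

| Method | Iterations |
|---|---|
| ALS | $O(n^2)$ |
| Backtracking, fixed $\gamma<1$, kernel (1.2) | $\Omega(16^n/n^2)$ |
| Backtracking, fixed $\gamma<1$, any $h\in\mathcal H$ | $\Omega(4^n/n^3)$ |
| Backtracking, $\gamma=1$, any $h\in\mathcal H$ | $\Omega(2^n/n^{3/2})$ |

**Fully Observed Factorization.** Theorem 2.1 also applies without missing entries. Let $K=1$ and $A=uv^T$ with unit vectors $u,v$, and use L2 regularization with $0<\lambda_0\le10^{-3}$. Start at $(2u,v^T/2)$, where $\Psi=\frac{17}8\lambda_0$. The minimum of $\Psi$ is at most $\lambda_0$.

If $\Psi(x^k)\le\frac54\lambda_0$, then $\|U^k\|\le\sqrt{2.5}$ and $\|U^k\|\|Z^k\|\ge0.95$. Thus $\|Z^k\|\ge0.6$ and $\|Q(x^k-x^0)\|\ge0.4\cdot0.1$. Every admissible kernel with $\tau_j\le1/L$ therefore needs $k+2\ge1/(620\sqrt{\lambda_0})$.

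## Conclusion and Extensions

No choice of a fixed kernel makes BPG with step-sizes at most $1/L$ polynomially competitive with ALS on all completion problems. With backtracking, the kernel matters a great deal. It removes the exponential cost of our rank-one example, and it halves the exponent of the condition number on our higher-rank family, which is the most it can do there. These results support the use of variable kernels [16].

Two questions remain open. We have not determined the base of the exponential in rank one, and we have not proved Theorem 2.4(i) without the normalization $X_0=I$.

## Appendix A. Discussion

- The hard completion problems have bounded observed entries and exponentially large hidden ones. We make no claim about incoherent matrices under random sampling.
- The comparison is with ALS, which adapts to each row separately. We do not claim a separation from two-block PALM [4].
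- Theorem 2.1 allows barrier kernels, through the set $C$. It does not cover inertia or indicator functions in $f$.
- Some restriction on the kernel's knowledge is necessary in Theorem 2.4. The quadratic kernel with Hessian $\nabla^2g(x^*)$ has $\kappa=1$ on the instance for which it is built.

## Appendix B. Overview of the Results

| Result | Main tool | Section |
|---|---|---|
| Theorem 2.1 | An extremal chord between two iterates | C |
| Theorem 2.2 | The speed limit and an invariant set | D.1, D.2 |
| Theorem 2.3 | The same invariant set | D.3 |
| Theorem 2.4 | Averaging the kernel over rotations | E.1 |
| Theorem 2.5 | Linearization at the solution | E.2 |

## Appendix C. Proof of Theorem 2.1

If $\tau_j\le1/L$, admissibility gives $D_g\le D_h/\tau_j$. Comparing $x^{j+1}$ with $x^j$ in the subproblem then gives $\Psi(x^{j+1})\le\Psi(x^j)$. This proves the last sentence of the theorem.

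Put $r=\sqrt{2\Psi(x^0)}$. For all $j\le k$,

$$\|R(x^j)\|\le r,\qquad\lambda_0\|x^j\|^2\le r^2,\qquad\nu(x^j)\le r^2/2.$$

Choose $l\le m\le k$ to maximize $\rho:=\|Q(x^m-x^l)\|$, and let $d=x^m-x^l$. We bound

$$\Delta:=L\langle\nabla h(x^m)-\nabla h(x^l),d\rangle$$

from above and from below.

**Upper bound.** Since $C$ is open and $f$ is convex and finite, there are $\xi^{j+1}\in\partial f(x^{j+1})$ with

$$\nabla h(x^{j+1})-\nabla h(x^j)=-\tau_j\big(\nabla g(x^j)+\xi^{j+1}\big).$$

Since $Q$ is a homogeneous quadratic map,

$$Q'(x^j)d=Q(x^j-x^l)-Q(x^j-x^m)+R(x^m)-R(x^l).$$

By the maximality of $\rho$, this has norm at most $2\rho+2r$. Hence

$$|\langle\nabla g(x^j),d\rangle|=|\langle R(x^j),Q'(x^j)d\rangle|\le2r\rho+2r^2.$$

Every subgradient $\zeta$ of the seminorm satisfies $|\langle\zeta,d\rangle|\le\nu(d)\le r^2$. Also $\lambda_0|\langle x^{j+1},d\rangle|\le2r^2$. Summing over $l\le j<m$ gives

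$$\Delta\le Sr(2\rho+5r). \tag{C.1}$$

**Lower bound.** For $t\in[0,1]$, let $\tilde g(t)=g(x^l+td)$ and $\tilde h(t)=Lh(x^l+td)$. The residual along the chord and its derivative are

$$R_t=(1-t)R(x^l)+tR(x^m)-t(1-t)Q(d),\qquad\dot R_t=R(x^m)-R(x^l)-(1-2t)Q(d).$$

Since $\tilde g'(t)=\langle R_t,\dot R_t\rangle$, the Cauchy–Schwarz inequality gives

$$\tilde g'(0)\le r\rho+2r^2,\qquad\tilde g'(\tfrac14)\ge\tfrac3{32}\rho^2-\tfrac78r\rho-2r^2.$$

By symmetry, the same two bounds hold for $-\tilde g'(1)$ and $-\tilde g'(\frac34)$, respectively. We use the convexity of $\tilde h$ on $[\frac14,\frac34]$ and that of $\tilde h-\tilde g$ on the two outer intervals. This gives

$$\Delta\ge\big[\tilde g'(\tfrac14)-\tilde g'(0)\big]+\big[\tilde g'(1)-\tilde g'(\tfrac34)\big]\ge\tfrac3{16}\rho^2-\tfrac{15}4r\rho-8r^2. \tag{C.2}$$

If $\rho\le24r$, the theorem holds. Otherwise, combine (C.1) and (C.2) and divide by $\rho$:

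$$\tfrac3{16}\rho\le\tfrac{49}{12}r+\tfrac{53}{24}Sr.$$

Hence $\rho\le12(S+2)r$. ∎

## Appendix D. Technical Lemmas and Proofs in Rank One

Write $p_i=x_{i-1}x_i$ for $1\le i\le2n$.

### D.1 Proof of Theorem 2.2(ii)

At the start, $2g(x^0)\le9n+4n\le16n$. For neighboring indices $i,j$, Theorem 2.1 therefore gives

$$|x_i^k-x_i^0|\,|x_j^k-x_j^0|\le48\sqrt n\,(k+2).$$

Suppose $g(x^k)\le1/8$, so that $\|R(x^k)\|\le1/2$. Fix $i$ and a neighbor $j$. If $|x_j^k|\ge\beta/2$, then $|x_i^kx_j^k|\le5/2$ gives $|x_i^k|\le5/\beta$. Otherwise $|x_j^k-x_j^0|\ge\beta/2$, and so $|x_i^k|\le1+96\sqrt n(k+2)/\beta$. In both cases,

$$|x_i^k|\le100\sqrt n\,(k+2)/\beta. \tag{D.1}$$

On the other hand, at $x^k$ we have

$$x_0x_{2n-1}=\frac{p_1p_3\cdots p_{2n-1}}{p_2p_4\cdots p_{2n-2}}.$$

For $|t|\le1/2$ we have $|\log_2(1+t)|\le2|t|$. Hence

$$\sum_i|\log_2(p_i/a_i)|\le2\sum_i|p_i-a_i|\le\sqrt{2n}.$$

It follows that $x_0^kx_{2n-1}^k\ge2^{n-\sqrt{2n}}$. One of these two coordinates has modulus at least $2^{n/2-\sqrt n}$, and (D.1) gives the claim. ∎

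### D.2 Proof of Theorem 2.2(i)

Let $\phi=(1+\sqrt5)/2$. Put $b_i=2$ for odd $i$ and $b_i=\phi$ for even $i$, and define

$$\mathcal S=\{x>0:\ 1\le p_i\le b_i\text{ for all }i\}.$$

This set contains $\mathbf 1$. Let $T_i=p_i(p_i-a_i)$ and $T_0=T_{2n+1}=0$, and put

$$F_j:=x_j\,\partial_jg(x)=T_j+T_{j+1},\qquad0\le j\le2n.$$

**Lemma D.1.** *For $x\in\mathcal S$, the following hold.*

*(a) $\sum_j(-1)^jF_j=0$ and $2g(x)\le3n^2\|F\|^2$.*

*(b) $|F_j|\le1$ for all $j$, and $-3(b_i-p_i)\le F_j\le2(p_i-1)$ for $j\in\{i-1,i\}$.*

*Proof.* (a) The alternating sum telescopes. Its partial sums give $T_i=\pm\sum_{j<i}(-1)^jF_j$, so $T_i^2\le i\|F\|^2$. Since $p_i\ge1$,

$$2g\le\sum_iT_i^2\le n(2n+1)\|F\|^2\le3n^2\|F\|^2.$$

(b) We have $T_i\in[-1,0]$ for odd $i$ and $T_i\in[0,1]$ for even $i$. Thus $|F_j|\le1$.

For even $i$, we have $F_j\in[T_i-1,T_i]$. Here $T_i\le2(p_i-1)$ and $1-T_i=(\phi-p_i)(p_i+1/\phi)\le3(\phi-p_i)$.

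For odd $i$, we have $F_j\in[T_i,T_i+1]$. Here $T_i+1=(p_i-1)^2\le2(p_i-1)$ and $-T_i=p_i(2-p_i)\le3(2-p_i)$. ∎

**ALS preserves $\mathcal S$.** A half-iteration minimizes over all variables of one parity. These minimizations are independent, and each product contains exactly one updated variable.

Updating an end variable sets its product to $a_i\in[1,b_i]$. An interior variable belongs to one odd and one even product. Their ratio $t=p_{\rm odd}/p_{\rm even}$ lies in $[1/\phi,2]$, and exact minimization gives

$$p_{\rm even}^+=\frac{1+2t}{1+t^2},\qquad p_{\rm odd}^+=\frac{t(1+2t)}{1+t^2}.$$

The four required bounds hold for the following reasons.

- Both $p_{\rm even}^+\ge1$ and $p_{\rm odd}^+\le2$ are equivalent to $t\le2$.
- The bound $p_{\rm odd}^+\ge1$ is equivalent to $t^2+t\ge1$, that is, to $t\ge1/\phi$.
- The bound $p_{\rm even}^+\le\phi$ is equivalent to $\phi(t-1/\phi)^2\ge0$.

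**Rate.** On $\mathcal S$ we have $x_j^2\,\partial_j^2g\le8$. Minimizing over $x_j$ therefore decreases $g$ by

$$\frac{(\partial_jg)^2}{2\,\partial_j^2g}\ge\frac{F_j^2}{16}.$$

After the first half of an iteration, $F_j=0$ for the variables just updated. The second half thus decreases $g$ by at least $\|F\|^2/16$. By Lemma D.1(a), this is at least $g/(24n^2)$. ∎

### D.3 Proof of Theorem 2.3

**The kernel.** It is $C^2$ by construction. If $\|x\|\le2B$, then $\nabla^2h_B\succeq I/(4B^2)$, while (2.1) bounds $\nabla^2g$ in operator norm by $6B^2+\sqrt{5n}\le7B^2$. If $\|x\|\ge2B$, then

$$\nabla^2h_B\succeq6(\|x\|^2-B^2)^2I\succeq3\|x\|^4I,$$

while (2.1) bounds $\nabla^2g$ by $2\|x\|^2$. This proves strong convexity and the $L$-smad property.

We first analyze BPG for Burg's entropy $e(x)=-\sum_j\log x_j$, whose update is

$$x_j^+=\frac{x_j}{1+\tau F_j}.$$

We then show that $h_B$ generates the same sequence.

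**The update preserves $\mathcal S$.** We have $p_i^+=p_i/\theta_i$, where $\theta_i=(1+\tau F_{i-1})(1+\tau F_i)$. Both factors are positive. Lemma D.1(b) and $\tau\le1/50$ give

$$\theta_i\le\big(1+2\tau(p_i-1)\big)^2\le p_i,\qquad\theta_i\ge1-6\tau(b_i-p_i)\ge p_i/b_i.$$

Thus $1\le p_i^+\le b_i$.

**The test holds.** On the segment $x(t)=x+t(x^+-x)$, each coordinate is positive and at most $\frac{50}{49}x_j$. Hence the products satisfy $0<p_i\le3$ and $|p_i-a_i|\le2$ there. With $w_j=(x_j^+-x_j)/x_j(t)$,

$$\frac{d^2}{dt^2}g(x(t))=\sum_i\Big[p_i^2(w_{i-1}+w_i)^2+2p_i(p_i-a_i)w_{i-1}w_i\Big]\le48\sum_jw_j^2=48\,\frac{d^2}{dt^2}e(x(t)).$$

Integrating twice gives $D_g(x^+,x)\le48D_e(x^+,x)$, which implies (2.3).

**Rate.** The update satisfies $\tau\langle\nabla g(x),x-x^+\rangle=D_e(x^+,x)+D_e(x,x^+)$. Together with the test, this gives

$$\tau\big(g(x)-g(x^+)\big)\ge D_e(x,x^+)=\sum_j\big[\tau F_j-\log(1+\tau F_j)\big]\ge\frac{\tau^2}{3}\|F\|^2. \tag{D.2}$$

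By Lemma D.1(a), $g(x^+)\le\big(1-\frac{2\tau}{9n^2}\big)g(x)$. This implies the stated rate.

**Range of the iterates.** Put $\ell_j=(-1)^j\log x_j$. By Lemma D.1(a), one step changes $\sum_j\ell_j$ by

$$\sum_j(-1)^j\big[\tau F_j-\log(1+\tau F_j)\big].$$

Each bracket is nonnegative, so (D.2) bounds the modulus of this change by $\tau(g(x)-g(x^+))$. Hence $|\sum_j\ell_j|\le\tau n/2$ at every iterate. Moreover, $|\ell_i-\ell_{i-1}|=\log p_i\le\log2$. Therefore $|\log_2x_j|\le2n+1$ for all $j$.

All iterates thus lie in the open convex set $\{x:\min_jx_j>1/B,\ \|x\|<B\}$. On this set $h_B-e$ is affine. The two kernels therefore have the same Bregman distances and the same optimality conditions along the sequence. Since $h_B$ is strongly convex, this sequence is its unique run. ∎

## Appendix E. Technical Lemmas and Proofs in Higher Rank

The solution of (2.4) is $X_i^*=s_iV_i$, where $s_0=1$, $V_0=I$, $s_{i-1}s_i=a_i$ and $V_{i-1}V_i^T=O_i$. As the $O_i$ vary, $(V_1,\dots,V_{2n})$ runs through all tuples of orthogonal matrices. The two patterns $(a_i)$ give the two *profiles*

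$$(s_{2j-1},s_{2j})=(2^j,2^{-j})\qquad\text{and}\qquad(s_{2j-1},s_{2j})=(2^{1-j},2^j),\qquad1\le j\le n. \tag{E.1}$$

For both profiles, $\max_is_i/\min_is_i$ lies in $[4^n/2,\,4^n]$.

Changing the $V_i$ multiplies $P_\Omega A$ on both sides by block diagonal orthogonal matrices. Changing the pattern reverses the order of its block rows and columns. Thus the singular values of $P_\Omega A$ are constant on $\mathcal A$.

For a direction $d=(d_1,\dots,d_{2n})$, define

$$|d|^2=\sum_i\|d_i\|^2/s_i^2.$$

Write $G=\nabla^2g(x^*)$ and $H=\nabla^2h(x^*)$. Let $\omega(h,A)$ be the ratio of the maximum to the minimum of $H[d]$ over $|d|=1$.

**Lemma E.1.** *We have $|d|^2/(3n^2)\le G[d]\le16|d|^2$. Consequently,*

$$\frac{\omega(h,A)}{48n^2}\le\kappa(h,A)\le48n^2\,\omega(h,A).$$

*If $d$ is supported on indices of one parity, then $G[d]\le5|d|^2$.*

*Proof.* Write $d_i=X_i^*E_i$ and $E_0=0$, so that $|d|^2=\sum_i\|E_i\|^2$. The residual vanishes at $x^*$, so

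$$G[d]=\sum_i\|X_{i-1}^*(E_{i-1}+E_i^T)X_i^{*T}\|^2=\sum_ia_i^2\|E_{i-1}+E_i^T\|^2.$$

The two upper bounds follow from $a_i^2\le4$ and $a_i^2+a_{i+1}^2=5$. For the lower bound, the triangle inequality gives

$$\|E_i\|\le\sum_{j\le i}\|E_{j-1}+E_j^T\|.$$

Hence $\|E_i\|^2\le i\,G[d]$, and we sum over $i$. Finally, $\kappa$ is the ratio of the extreme values of $G[d]/H[d]$, which gives the comparison with $\omega$. ∎

For $K=1$, the kernel $h_B$ has $H[d]=|d|^2$ at every solution. This proves the remark after Theorem 2.4.

### E.1 Proof of Theorem 2.4

**(i)** Let $\bar\omega=\max_{A\in\mathcal A}\omega(h,A)$. The maximum exists by compactness. Draw $V_1,\dots,V_{2n}$ independently from the Haar measure on the orthogonal group, and define the convex function

$$\bar h(s)=\mathbb E\,h(s_1V_1,\dots,s_{2n}V_{2n}),\qquad s\in\mathbb R^{2n}.$$

Name the two profiles $s$ and $s'$ so that $\bar h(s')\le\bar h(s)$. The random point with blocks $X_i=s_iV_i$ is always the solution of a member of $\mathcal A$. All derivatives of $h$ below are taken at this point. Put

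$$\pi_i=s_i\,\partial_i\bar h(s)=\mathbb E\langle\nabla_ih,X_i\rangle.$$

Let $\Xi$ range over the skew matrices $e_ue_v^T-e_ve_u^T$ with $1\le u<v\le K$. They satisfy $\sum_\Xi\Xi^2=-(K-1)I$. Let $d^{i,\Xi}$ be the direction with block $\Xi X_i$ in position $i$ and zeros elsewhere. Then $|d^{i,\Xi}|^2=2$.

Replacing $X_i$ by $\exp(t\Xi)X_i$ does not change $\mathbb E\,h$. Differentiating twice at $t=0$ gives

$$\mathbb E\,H[d^{i,\Xi}]+\mathbb E\langle\nabla_ih,\Xi^2X_i\rangle=0.$$

Summing over $\Xi$, we obtain

$$(K-1)\,\pi_i=\sum_\Xi\mathbb E\,H[d^{i,\Xi}].$$

Pointwise, $0<H[d^{i,\Xi}]\le\bar\omega\,H[d^{j,\Xi}]$. Since $K\ge2$, it follows that

$$0<\pi_i\le\bar\omega\,\pi_j\qquad\text{for all }i,j.$$

Convexity of $\bar h$ gives

$$0\ge\bar h(s')-\bar h(s)\ge\sum_i\pi_i\Big(\frac{s_i'}{s_i}-1\Big).$$

By (E.1), whichever profile is $s$, some $j\in\{2n-1,2n\}$ has $s_j'/s_j\ge4^n/2$. Therefore

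$$\frac{4^n}{2}\,\pi_j\le\sum_i\pi_i\le2n\,\bar\omega\,\pi_j.$$

Thus $\bar\omega\ge4^n/(4n)$, and Lemma E.1 proves (i).

**(ii)** Let $q=1+1/n$, and let $w$ run over the rows of $X_1,\dots,X_{2n}$. Define

$$h_\eta(x)=\frac1q\sum_w\big(\|w\|^2+\eta\big)^{q/2}+\eta\,h_a(x),$$

where $h_a$ has $c_1=3$ and $c_2=\|P_\Omega A\|=\sqrt{5nK}$. For $\eta>0$, this kernel is $C^2$ and strongly convex. By (2.1), every $g$ in the family is $(1/\eta)$-smad with respect to it.

For $\eta=0$, the Hessian of the term of a row with norm $s_i$ has eigenvalues $s_i^{q-2}$ and $s_i^{q-2}/n$. At a solution, this gives

$$\frac1n\big(\min_is_i\big)^q\,|d|^2\le H[d]\le\big(\max_is_i\big)^q\,|d|^2.$$

Hence $\omega\le n\,4^{nq}=4n\,4^n$, and $\kappa\le192n^3\,4^n$.

The solutions form a compact set on which no row vanishes. The Hessians of $h_\eta$ therefore converge uniformly on this set as $\eta\to0$. Any sufficiently small $\eta>0$ proves (ii).

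**(iii)** Let $W$ stack all blocks, including $X_0$, and let $D$ stack the blocks of $d$, with a zero block for $X_0$. The Hessian form of $h_a$ lies between $\|D\|^2$ and $3\|D\|^2$, multiplied by $c_1\|W\|^2+c_2$.

At a solution, $W^TW=cI$ with $c=\sum_{i\ge0}s_i^2$. The Hessian form of $\frac14\|W^TW\|^2$ is then

$$\langle W^TW,D^TD\rangle+\tfrac12\|W^TD+D^TW\|^2\in\big[\,c\|D\|^2,\ 3c\|D\|^2\,\big].$$

Thus $H$ has Euclidean condition number at most 3. The extreme values of $\|d\|^2/|d|^2$ are $\min_is_i^2$ and $\max_is_i^2$. Hence $16^n/12\le\omega\le3\cdot16^n$, and Lemma E.1 proves (iii). ∎

### E.2 Proof of Theorem 2.5

**(i)** Use the coordinates $E_i$ given by $X_i=X_i^*(I+E_i)$. This change of variables does not affect ALS. By Lemma E.1 and continuity, there is a ball around $0$ on which $g$ is $\frac1{4n^2}$-strongly convex and its Hessian in the variables of either parity is at most $6I$.

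The blocks $X_i$ are determined recursively and continuously by the residuals, as long as these are small. Hence the sublevel sets of $g$ shrink to $x^*$. For a start close enough to $x^*$, all ALS iterates therefore stay in the ball. So do the gradient steps with step-size $1/6$ taken from them.

After the first half of an iteration, $\nabla g$ is supported on the other parity. The second half does at least as well as such a gradient step, so it decreases $g$ by at least $\|\nabla g\|^2/12$. Strong convexity gives $\|\nabla g\|^2\ge g/(2n^2)$, which proves (i).

**(ii)** Write $\kappa=\kappa(h,A)$. We may assume $\kappa\ge6$, since otherwise the claim concerns only $k=0$.

Let $\mu_1<\mu_2$ be the extreme eigenvalues of $H^{-1}G$, with eigenvectors $v_1,v_2$ normalized by $G[v_i]=1$. These vectors are orthogonal for both $G$ and $H$, and $H[v_i]=1/\mu_i$. Start at

$$x^0=x^*+\varepsilon(v_1+v_2).$$

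The map $\nabla h$ is injective and is a $C^1$ diffeomorphism near $x^*$. Consequently,

$$x^{k+1}-x^*=(I-\tau_kH^{-1}G)(y^k-x^*)+o(\|y^k-x^*\|), \tag{E.2}$$

uniformly in $\tau_k\le\bar\tau$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform over all runs and all $k\le\kappa$.

*The first test bounds all step-sizes.* We have $y^0=x^0$ and

$$x^1-x^0=-\varepsilon\tau_0\big(\mu_1v_1+\mu_2v_2+o(1)\big).$$

It follows that

$$\frac{D_g(x^1,x^0)}{D_h(x^1,x^0)}=\frac{\mu_1^2+\mu_2^2}{\mu_1+\mu_2}+o(1)\ge\frac{\mu_2}{2}+o(1).$$

For small $\varepsilon$, the test (2.3) forces $\tau_0\mu_2\le3$. The step-sizes do not increase, so $\alpha_k:=\tau_k\mu_1\le3/\kappa\le1/2$ for all $k$.

*The slow component persists.* Expand in a $G$-orthonormal eigenbasis containing $v_1$ and $v_2$. By (E.2), the $v_1$-coordinate of $(x^k-x^*)/\varepsilon$ is $z_k+o(1)$, where

$$z_{-1}=z_0=1,\qquad z_{k+1}=(1-\alpha_k)\big(z_k+\gamma_k(z_k-z_{k-1})\big).$$

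The decrements $\delta_k=z_{k-1}-z_k$ satisfy $\delta_0=0$ and

$$\delta_{k+1}=\alpha_kz_k+(1-\alpha_k)\gamma_k\delta_k.$$

For $k$ in the stated range, induction gives

$$0\le\delta_k\le\frac3\kappa\sum_{j<k}\gamma^j,\qquad1\ge z_k\ge1-\frac3\kappa\,k\min\{k,(1-\gamma)^{-1}\}\ge\frac12.$$

Thus $g(x^k)\ge\varepsilon^2(\frac18-o(1))$, while $g(x^0)=\varepsilon^2(1+o(1))$. This proves the claim for all sufficiently small $\varepsilon>0$. The last sentence of the theorem follows from Theorem 2.4(i). ∎
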